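\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\h}{\widehat}
\newcommand{\e}{\epsilon}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\ma}{\mathsf a}
\newcommand{\mb}{\mathsf b}

\title{Minimax Rates for Predicting the Next Point of Stationary\\
$\varphi$-mixing and $\beta$-mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning guarantees for mixing processes usually concern a test point
that is independent of the training sample, or far from it. In
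forecasting, the test point is the next observation, and the relevant
risk is conditional on the whole sample. We determine what mixing
assumptions alone guarantee in this scenario.

For $m$ observations from an alphabet of size $q\ge8$ and a
$\varphi$-mixing time $\tau\ge2$, the minimax excess conditional risk is
of order $\min\{1,\log q\sqrt{\tau/\log m}\}$, up to absolute constants.
The sample complexity is thus $\exp(\Theta(\tau\log^2q/\e^2))$. The upper
bound requires no decay of the coefficients beyond lag $\tau$, and the
lower bound holds even if they vanish there. For $\beta$-mixing processes
on a fixed alphabet, the decay does matter: the rate is
$(\log m)^{-1/2}(1+\sum_{k\le\log m}\beta(k)/\sqrt k)$. For
$\alpha$-mixing processes there is no rate at all, even under exponential
decay.

One counting predictor, which needs no knowledge of the mixing
coefficients, attains all of these rates. It also estimates the
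conditional risk of any learning algorithm at the optimal rate in $m$.
\end{abstract}

\section{Introduction}

Learning theory for time series mostly measures a hypothesis by its
expected cost under the stationary distribution. Under mixing
assumptions, this risk can be estimated and minimized at rates polynomial
in the sample size $m$ \citep{yu,meir,vidyasagar}. A forecaster is judged
differently, by the expected cost on a future observation given the
sample. \citet{mr} drew attention to this distinction, argued that the
conditional risk is the realistic one, and made it the target of their
stability analysis of $\varphi$-mixing and $\beta$-mixing processes. When
the test point lies $b$ steps beyond the sample, the two risks differ by
at most $\varphi(b)$, so they nearly agree for large $b$. When it is the
next observation, they can differ by a constant. It is then unclear
whether mixing gives any rate, for any algorithm.

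On a finite alphabet, the law of the next observation can be estimated
consistently in mean for every stationary ergodic process
\citep{ornstein}, though not almost surely \citep[see][]{gmy}. The rates
that we know of use further structure: finite memory \citep{modha,hjw1},
conditioning on a fixed number of past points \citep{zimin}, a hidden
Markov or renewal model \citep{hjw2}, or a predictive state that
summarizes the past \citep{wieck}. The bounds of \citet{km} for the
conditional risk contain a discrepancy term, which need not be small for
the next point.

The closest work is that of \citet{sharan}. They show that if the mutual
information between past and future is at most $I$, then the last $n$
observations predict to within $O(\sqrt{I/n})$ in total variation, and
that windows of this length can be necessary. This covers the
approximation step of our upper bound for finitely dependent processes.
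Their exponential lower bounds on the sample size concern efficient
algorithms and rest on a conjecture about random constraint satisfaction.

This paper gives matching upper and lower bounds under mixing assumptions
alone. To our knowledge, they are the first such bounds for this
scenario. The three standard notions of mixing behave differently.
\begin{itemize}
\item If $\varphi(\tau)\le1/16$ and the alphabet has $q$ letters, the
minimax rate is $\log q\sqrt{\tau/\log m}$. It is no better if
$\varphi(\tau)=0$ (Theorem~\ref{th:phi}).
\item If $\beta(k)\le k^{-r}$, the rate is $(\log m)^{-\min\{r,1/2\}}$,
with an extra factor $\log\log m$ at $r=1/2$. This is a special case of a
formula for general coefficients (Theorem~\ref{th:beta}).
\item If $\alpha(k)\le2^{-k/4}$, the minimax excess risk is at least $1/2$
for every $m$ (Theorem~\ref{th:alpha}).
\end{itemize}
The lower bounds are unconditional and apply to all algorithms. They show
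that the polynomial rates of the usual theory are unattainable for the
next point, even when deleting a single observation makes the past and
the future exactly independent.

Our upper bounds do not pass through the mutual information. They use
mixing to control the tail of a likelihood ratio. Under $\varphi$-mixing,
this control can be renewed each time it fails, and a multiscale argument
removes the cost of not knowing when it failed. Our lower bounds hide a
random table in the process in such a way that a short gap erases every
trace of the table entry in use.

Section~\ref{sec:prelim} sets out the scenario and the predictor.
Sections~\ref{sec:phi}, \ref{sec:beta} and \ref{sec:alpha} treat
$\varphi$-mixing, $\beta$-mixing and $\alpha$-mixing processes in turn.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural. For distributions, $\norm{\mu-\mu'}$ is the total
variation distance, with values in $[0,1]$. The symbols $\lesssim$,
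$\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

\subsection{Mixing Definitions}

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary process on an alphabet $\cZ$
of size $q\ge2$. We write $Z_s^t=(Z_s,\ldots,Z_t)$ and
$\cF_t=\sigma(Z_s:s\le t)$. The law of $Z_1^\infty$ is denoted by $\pi$,
and the probability of a word $w$ by $\pi(w)$.

\begin{definition}
For $k\ge1$, let
$\delta_s(k)=\norm{\Pr[Z_{s+k}^\infty\in\cdot\mid\cF_s]-\pi}$. The mixing
coefficients of the process are
\[
\varphi(k)=\operatorname{ess\,sup}\delta_0(k),\qquad
\beta(k)=\E[\delta_0(k)],\qquad
\alpha(k)=\sup_{A,B}\bigl|\Pr[A\cap B]-\Pr[A]\Pr[B]\bigr|,
\]
where $A\in\cF_0$ and $B\in\sigma(Z_k^\infty)$.
\end{definition}

All three are non-increasing, and $\alpha\le\beta\le\varphi$. We use two
standard facts \citep[see][]{bradley}. First, $\beta(k)$ is the distance
between the joint law of $(Z_{-\infty}^0,Z_k^\infty)$ and the product of
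its marginals. Second, by Ibragimov's inequality, the correlation between
a square-integrable function of $Z_{-\infty}^0$ and one of $Z_k^\infty$
is at most $2\sqrt{\varphi(k)}$.

\subsection{Learning Scenario}

A learning problem is a hypothesis set $H$ with a cost
$c\colon H\times\cZ\to[0,1]$. An algorithm, possibly randomized, receives
$S=Z_1^m$ and returns $h_S\in H$. The \emph{conditional risk} of $h$ is
\[
R(h\mid S)=\E[c(h,Z_{m+1})\mid S],
\]
and the \emph{excess risk} of the algorithm is
$\E[R(h_S\mid S)-\min_hR(h\mid S)]$.

Uniform stability does not help here. Let $Z_t=(u_{t-1},u_t)$ with
independent fair signs $u_t$, so that $\varphi(2)=0$. Take $H=[-1,1]$ and
$c(h,(u,u'))=(1-hu)/2$. The constant hypothesis $h=1$ has training error
tending to $1/2$ and conditional risk in $\{0,1\}$. Hence the bounds of
\citet{mr} cannot be read with the next observation as the test point.
Moreover, $u_m$ appears in only one sample point. If replacing one point
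changes the costs of $h_S$ by at most $\hat\beta$, then
$\E[h_Su_m]\le\hat\beta$, and the excess risk is at least
$(1-\hat\beta)/2$.

We therefore allow all algorithms. Define
\[
p_t=\Pr[Z_t\in\cdot\mid\cF_{t-1}],\qquad
p_t^{(n)}=\Pr[Z_t\in\cdot\mid Z_{t-n}^{t-1}].
\]
For a class $\cP$ of stationary processes on $\cZ$, let
\[
\cE_m(\cP)=\sup_{(H,c)}\ \inf_{h_S}\ \sup_{\cP}\
\E\Bigl[R(h_S\mid S)-\min_{h}R(h\mid S)\Bigr],\qquad
\cT_m(\cP)=\inf_{\h p}\ \sup_{\cP}\ \E\norm{\h p-p_{m+1}^{(m)}}.
\]
Here $H$ ranges over finite sets and $\h p$ over distributions on $\cZ$
computed from $S$. Any such $\h p$ satisfies
\begin{equation}
\label{eq:plug}
\sup_h\Bigl|\sum_z\h p(z)c(h,z)-R(h\mid S)\Bigr|
\le\norm{\h p-p_{m+1}^{(m)}}.
\end{equation}
Minimizing the estimated risk gives $\cE_m\le2\cT_m$. It thus suffices to
bound $\cT_m$ from above and $\cE_m$ from below.

For the lower bounds we use the following observation. If an event $A$
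and a hypothesis $h^*$ are determined by $S$ and the law of the process,
then the excess risk is at least
\begin{equation}
\label{eq:compare}
\E\bigl[1_A\,(c(h_S,Z_{m+1})-c(h^*,Z_{m+1}))\bigr].
\end{equation}

\subsection{The Counting Predictor}

Set $n=\lfloor\log m/(30\log q)\rfloor$ and $m'=\lfloor m/2\rfloor$. Let
$\h\pi$ be the empirical distribution of the words $Z_t^{t+n}$,
$1\le t\le m'$. For a word $w$ of length $n$, let
$\h\pi(z\mid w)=\h\pi(wz)/\sum_{z'}\h\pi(wz')$, or $1/q$ if the
denominator vanishes. From now on,
\[
\h p=\h\pi(\cdot\mid Z_{m-n+1}^m).
\]
Write $e(w)=\norm{\h\pi(\cdot\mid w)-\pi(\cdot\mid w)}$ and
$e_m=e(Z_{m-n+1}^m)$. The error splits into an approximation term and an
estimation term:
\begin{equation}
\label{eq:split}
\norm{\h p-p_{m+1}^{(m)}}\le\norm{p_{m+1}^{(n)}-p_{m+1}^{(m)}}+e_m.
\end{equation}
With $\h\pi(w)=\sum_z\h\pi(wz)$, we have
\[
\pi(w)\,|\h\pi(z\mid w)-\pi(z\mid w)|
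\le|\pi(w)-\h\pi(w)|\,\h\pi(z\mid w)+|\h\pi(wz)-\pi(wz)|.
\]
Summing over $w$ and $z$ gives
\begin{equation}
\label{eq:Delta}
\Delta:=\sum_{|w|=n}\pi(w)e(w)\le\sum_{|w|=n+1}|\h\pi(w)-\pi(w)|.
\end{equation}

\section{$\varphi$-Mixing Rates and Applications}
\label{sec:phi}

We begin with three lemmas that hold for every stationary process. We
then bound the two terms of \eqref{eq:split}, construct the hard
processes, and combine the results.

\subsection{Comparison of Forecasts}

To bound the approximation term, it is enough to exhibit some good
forecast with short memory. The first lemma shows that a different one
may be used at each level of accuracy. Let $p_0'$ be a conditionally
independent copy of $p_0$ given $Z_{-n}^{-1}$, and let
$D_n=\norm{p_0-p_0'}$.

\begin{lemma}
\label{lem:sym}
Let $\nu\in\{1,2\}$ and $m\ge n$. Then
$\E\norm{p_{m+1}^{(n)}-p_{m+1}^{(m)}}^\nu\le\E[D_n^\nu]$. Moreover, if
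$1\le t\le n$ and the distribution $\rho$ is a function of $Z_1^{t-1}$,
then for all $a>0$,
\[
\Pr[D_n>2a]\le2\Pr[\norm{p_t-\rho}>a],\qquad
\E[D_n^\nu]\le2^\nu\E\norm{p_t-\rho}^\nu.
\]
\end{lemma}
\begin{proof}
The vector $p_0^{(m)}-p_0^{(n)}$ is a conditional expectation of
$p_0-p_0^{(n)}$, which is a conditional expectation of $p_0-p_0'$.
Jensen's inequality and stationarity give the first claim. For the
others, shift time so that $t=0$. Then $\rho$ is a function of
$Z_{-n}^{-1}$, so $\norm{p_0-\rho}$ and $\norm{p_0'-\rho}$ have the same
law. Their sum is at least $D_n$.
\end{proof}

The second lemma is the classical passage from likelihood ratios to
distances \citep[see][]{barron}.

\begin{lemma}
\label{lem:hell}
Let $\rho_t$ be $\cF_{t-1}$-measurable distributions with
$\rho_t(Z_t)>0$ almost surely. For each fixed finite set $I$ of times,
there is a variable $M_I>0$ with $\E[M_I]\le1$ and
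\[
\sum_{t\in I}\norm{p_t-\rho_t}^2
=\sum_{t\in I}\log\frac{p_t(Z_t)}{\rho_t(Z_t)}+2\log M_I.
\]
\end{lemma}
\begin{proof}
Take
$M_I=\prod_{t\in I}\sqrt{\rho_t(Z_t)/p_t(Z_t)}\,
\exp(\norm{p_t-\rho_t}^2/2)$. Each factor has conditional mean at most
one, because
$\sum_z\sqrt{p(z)\rho(z)}\le(1-\norm{p-\rho}^2)^{1/2}
\le\exp(-\norm{p-\rho}^2/2)$.
\end{proof}

Mixing enters through the third lemma. Let $Q_k$ be the law of $k-1$
independent uniform letters followed by an independent sequence with law
$\pi$. A forecaster who forgets everything at time $s$ and then uses
$Q_k$ is compared with the true conditional law by the ratio
\[
\Lambda^k_{s,t}=\frac{\prod_{u=s+1}^tp_u(Z_u)}{Q_k(Z_{s+1}^t)}.
\]

\begin{lemma}
\label{lem:restart}
Almost surely,
$\Pr[\sup_{t>s}\Lambda^k_{s,t}>q^k\mid\cF_s]\le2\delta_s(k)$.
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $Z_{s+k}^\infty$ given $\cF_s$. For $t<s+k$, the
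ratio is at most $q^{k-1}$. For $t\ge s+k$, it is at most
$q^{k-1}\mu(Z_{s+k}^t)/\pi(Z_{s+k}^t)$. So the event in question forces
$Z_{s+k}^\infty$ into the set $G$ of sequences having a prefix $w$ with
$\mu(w)>2\pi(w)$. Partitioning $G$ by the shortest such prefix shows that
$\mu(G)\ge2\pi(G)$. Hence $\mu(G)\le2(\mu(G)-\pi(G))\le2\delta_s(k)$.
\end{proof}

\subsection{Approximation Bound}

Under $\varphi$-mixing, Lemma~\ref{lem:restart} is useful for every past.
When the ratio becomes too large, we can restart and try again, and only
a few restarts are needed. The restart times depend on the remote past,
however, and guessing them exactly would cost a term $\log n$. We guess
them only up to a cell of a grid and adapt the grid to the accuracy
sought.

\begin{lemma}
\label{lem:phi-memory}
If $\varphi(\tau)\le1/16$, then $\E[D_n]\le128\sqrt{\tau\log q/n}$ for
every $n\ge1$.
\end{lemma}
\begin{proof}
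Fix $N\le n$ and cut $\{1,\ldots,n\}$ into $N$ intervals, called cells,
of length at most $2n/N$. For a set $J$ of cells, let $I(J)$ be the set
of times outside these cells. It consists of at most $|J|+1$ maximal
intervals. For $t$ in such an interval $(s,s']$, let
$\rho_t^J=Q_\tau(\cdot\mid Z_{s+1}^{t-1})$.

We combine these forecasts by the specialist rule of \citet{freund}. The
initial weights $\omega_0(J)=N^{-|J|}(1+1/N)^{-N}$ sum to one. Let
$\rho_t$ be the average of the $\rho_t^J$ over all $J$ with $t\in I(J)$,
with weights proportional to $\omega_{t-1}(J)$. For these $J$, set
$\omega_t(J)=\omega_{t-1}(J)\rho_t^J(Z_t)/\rho_t(Z_t)$, and leave the
other weights unchanged. All these quantities are almost surely positive,
and $\rho_t$ is a function of $Z_1^{t-1}$. The update preserves the total
weight, so $\omega_n(J)\le1$. Therefore, for every $J$,
\begin{equation}
\label{eq:spec}
\sum_{t\in I(J)}\log\frac{\rho_t^J(Z_t)}{\rho_t(Z_t)}
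\le\log\frac1{\omega_0(J)}\le1+|J|\log N.
\end{equation}

Next we define a random set $J^*$, starting from $s_0=0$. If
$\Lambda^\tau_{s_i,t}>q^\tau$ for some $t\in(s_i,n]$, add the cell of the
first such $t$ to $J^*$ and let $s_{i+1}$ be the last time in that cell.
Otherwise, stop. The $s_i$ are stopping times. Applying
Lemma~\ref{lem:restart} on each event $\{s_i=s\}$ gives
$\Pr[|J^*|\ge j]\le8^{-j}$, so $\E|J^*|\le1$. Every maximal interval of
$I(J^*)$ has the form $(s_i,s']$ with $\Lambda^\tau_{s_i,s'}\le q^\tau$.
Hence
\begin{equation}
\label{eq:oracle}
\sum_{t\in I(J^*)}\log\frac{p_t(Z_t)}{\rho_t^{J^*}(Z_t)}
\le(|J^*|+1)\,\tau\log q.
\end{equation}

Apply Lemma~\ref{lem:hell} to $(\rho_t)$ and each $I(J)$, and let
$M=\sum_J\omega_0(J)M_{I(J)}$. Then $\E[\log M]\le0$ and
$M_{I(J^*)}\le M/\omega_0(J^*)$. With \eqref{eq:spec} and
\eqref{eq:oracle}, this gives
\[
\E\sum_{t\in I(J^*)}\norm{p_t-\rho_t}^2\le2\tau\log q+3+3\log N.
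\]
The expected number of times outside $I(J^*)$ is at most $2n/N$. By
Lemma~\ref{lem:sym}, averaged over $t$, and Markov's inequality,
\begin{equation}
\label{eq:tail}
\tfrac12\Pr[D_n>2a]\le\frac1n\sum_{t=1}^n\Pr[\norm{p_t-\rho_t}>a]
\le\frac2N+\frac{2\tau\log q+3+3\log N}{na^2}.
\end{equation}

The left-hand side does not depend on $N$. Let
$a_i=2^i\sqrt{2\tau\log q/n}$ for $i\ge0$, and note that
$2\tau\log q\ge1$. If $a_i<1$, then $4^i\le n$, and \eqref{eq:tail} with
$N=4^i$ gives $\Pr[D_n>2a_i]\le2(6+5i)4^{-i}$. If $a_i\ge1$, this holds
trivially. Thus
\[
\E[D_n]\le2a_0+\sum_{i\ge0}2a_i\Pr[D_n>2a_i]
\le2a_0+4a_0\sum_{i\ge0}(6+5i)2^{-i}=90a_0.\qedhere
\]
\end{proof}

\subsection{Estimation Bound}

One small coefficient also suffices for estimating word frequencies at a
polynomial rate. We use the standard doubling argument for variances.

\begin{lemma}
\label{lem:phi-est}
If $\varphi(\tau)\le1/16$, $\tau\le\log m$ and $n\ge1$, then
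$\E[e_m]\lesssim m^{-1/20}(\log m)^{1/10}$.
\end{lemma}
\begin{proof}
Fix a word $w$ of length $n+1$. Consider the indicators of the events
$Z_t^{t+n}=w$, for $t$ in one residue class modulo $g=n+\tau$. Sums over
two consecutive stretches of this sequence have correlation at most
$1/2$. By induction, a sum of $2^j$ consecutive terms has variance at
most $3^j/4$. Expanding $K$ in base two, a sum of $K$ consecutive terms
has standard deviation at most
$\frac12\sum_{0\le j\le\log_2K}3^{j/2}\le2K^{4/5}$. Adding the $g$
classes and using concavity gives
$\E|\h\pi(w)-\pi(w)|\le2(g/m')^{1/5}$. By \eqref{eq:Delta},
$\E[\Delta]\le2q^{n+1}(g/m')^{1/5}$.

For $\eta>0$, the event $\pi(Z_{m-n+1}^m)<\eta$ has probability at most
$q^n\eta$. Outside it, $e_m\le\Delta/\eta$. Optimizing $\eta$ gives
$\E[e_m]\le2\sqrt{q^n\E[\Delta]}$. The claim follows from
$q^{2n+1}\le m^{1/10}$ and $g\le2\log m$.
\end{proof}

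\subsection{Lower Bound}
\label{sec:phi-lower}

We need a process that is hard to predict without a large table, although
its past and future are exactly independent across a short gap. For a
word $v$ of signs, let $[v]$ be the product of its letters, with $[v]=1$
for the empty word. For $0<\e<1$, define
\begin{gather*}
F_\pm(v)=\prod_{k=1}^{|v|}(1\pm\e\,v_1\cdots v_k),\qquad
U=\frac{F_++F_-}2,\qquad V=\frac{F_+-F_-}2,\\
\chi(v)=(1-\e^2)^{|v|/2}\,[v].
\end{gather*}
Densities and integrals refer to the uniform distribution on words of a
given length. Under $F_\pm$, the partial products of $v$ are independent
signs of mean $\pm\e$. Knowing which of the two densities is in force
gives an advantage $\e$ in predicting each letter, but it takes about
$\e^{-2}$ letters to find this out from the data.

We have $|V|\le U$, $|\chi|=\sqrt{F_+F_-}\le U$ and $\int V=0$. So for
either sign $\sigma$,
\begin{equation}
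\label{eq:pair}
U(v)U(w)+\sigma\chi(v)V(w)
\end{equation}
is a probability density on pairs of words of any given lengths.

Fix positive integers $g,d,L,K$ with $gd\le L$, and set
$\e=\frac1{10}\sqrt{g/L}$. The process is $Z_t=(x_t,y_t)$, where
$x_t\in\{\ma,\mb,1,\ldots,K\}$ and $y_t\in\{\pm1\}^d$.
\begin{itemize}
\item The $x_t$ are i.i.d. Each of the \emph{markers} $\ma,\mb$ has
probability $1/(4L)$, and the other $K$ letters are equally likely.
\item A \emph{segment} runs from a marker to just before the next one. A
segment starting with $\ma$ and followed by one starting with $\mb$ is a
\emph{key}, and the following segment is its \emph{payload}. All other
segments are \emph{ordinary}.
\item A \emph{strand} consists of the signs $y_{t,j}$ with $j$ fixed and
$t$ in a fixed residue class modulo $g$.
\item Given $x$, the strands are independent. Within a strand, the
ordinary segments and the key--payload pairs are independent. The word of
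a strand in an ordinary segment has density $U$. Its words $(v,w)$ in a
key and its payload have density \eqref{eq:pair} with
$\sigma=f(\kappa,i,j)$.
\end{itemize}
Here $f$ is a fixed table of signs, $\kappa$ is the $x$-word of the key,
and $i$ is the residue of the strand relative to the start of the
payload. The construction commutes with time shifts, so the process is
stationary.

\begin{lemma}
\label{lem:finite}
For every table $f$, this process has $\varphi(g+1)=0$.
\end{lemma}
\begin{proof}
Condition on $x$. Integrating out a suffix turns $U$ and $V$ into the
same functions of the remaining prefix, and $V$ vanishes on the empty
word. So a key whose payload starts after time $0$ behaves, up to time
$0$, like an ordinary segment. Hence the conditional law of
$y_{-\infty}^0$ depends only on $x_{-\infty}^0$.

Each strand has exactly one letter at a time $t_0\in\{1,\ldots,g\}$.
Flipping a letter flips all partial products from that letter on.
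Averaging over it therefore gives
\[
\tfrac12\sum_{u=\pm1}F_\pm(v',u,v'')=F_\pm(v')\,U(1,v''),
\]
while the corresponding average of $\chi$ is zero. After averaging over
the letter at $t_0$, the density of the segment or pair containing $t_0$
becomes
\[
\begin{array}{ll}
U(v')\cdot U(1,v'')&\text{if $t_0$ is in an ordinary segment},\\[2pt]
U(v')\cdot U(1,v'')\,U(w)&\text{if $t_0$ is in a key},\\[2pt]
\bigl(U(v)U(w')+\sigma\chi(v)V(w')\bigr)\cdot U(1,w'')
&\text{if $t_0$ is in a payload}.
\end{array}
\]
In each case, the letters before $t_0$ are independent of those after
$t_0$. The law of the later letters also has the same description in all
three cases. The rest of the current segment has density $U(1,\cdot)$,
and the later segments follow the construction, with the first of them
never treated as a payload. This law depends only on $x_{t_0+1}^\infty$.

Thus, given $x$, the sequences $y_{-\infty}^0$ and $y_{g+1}^\infty$ are
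independent, with laws determined by $x_{-\infty}^0$ and $x_1^\infty$
respectively. These two parts of $x$ are independent.
\end{proof}

Let $H=\{\pm1\}^d$ and $c(h,(x,y))=(1-\psi(h,y))/2$, where
$\psi(h,y)=\sin(\langle h,y\rangle/\sqrt d)$.

\begin{lemma}
\label{lem:phi-lower}
If $m\ge3L$ and $K^L\ge m^2$, then every algorithm has, for some table
$f$, excess risk at least $(0.03\sqrt{gd/L}-1/m)/256$.
\end{lemma}
\begin{proof}
Draw the entries of $f$ as independent fair signs. Let $A$ be the event
that the last two markers in the sample are $x_s=\ma$ and $x_t=\mb$, with
$L<t-s\le2L$ and $1\le m+1-t\le L$. Let $A'$ be the event that, in
addition, $x_{m+1}$ is not a marker. Then
\[
\Pr[A']\ge L^2(4L)^{-2}\bigl(1-\tfrac1{2L}\bigr)^{3L}\ge\tfrac1{128}.
\]
On $A\setminus A'$, a segment that is not a payload starts at time $m+1$.
Then $y_{m+1}$ is uniform given the past, and this event contributes
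nothing to \eqref{eq:compare}.

On $A$, consider the strand of $y_{m+1,j}$. Let $v^j$ be its word in the
current key, $w^j$ its observed word in the payload, and $\sigma_j$ its
table entry. Since $g\le L$, we have $|v^j|\le3L/g$ and $|w^j|\le2L/g$.
Set $h_j^*=\sigma_j[v^j][w^j]$.

We first evaluate $h^*$. Fix $f$ and $x\in A'$. A nonempty partial
product integrates to $0$ against $U$ and to $\e$ against $V$. By
\eqref{eq:pair}, the signs $h^*_jy_{m+1,j}$ are therefore independent
with common mean
\[
\theta=\e(1-\e^2)^{|v^j|/2}\in[0.985\,\e,\ \e].
\]
With $u=1/\sqrt d$, the mean of $\psi(h^*,y_{m+1})$ is the imaginary part
of $(\cos u+\mathrm i\theta\sin u)^d$. This number has modulus at least
$\cos^du\ge1/2$. Since $\theta\sqrt d\le0.1$, its argument
$d\arctan(\theta\tan u)$ lies between $0.99\,\theta\sqrt d$ and $0.16$.
The mean of $\psi(h^*,y_{m+1})$ is thus at least $0.45\,\e\sqrt d$.

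We now evaluate $h_S$. Call the current key \emph{fresh} if its $x$-word
differs from the key of every earlier pair meeting $\{1,\ldots,m\}$. It
contains at least $L$ uniform letters, so given $A'$ it fails to be fresh
with probability at most $mK^{-L}\le1/m$.

Fix $x\in A'$ with a fresh key, and average over $f$. The strands of the
current pair then have independent densities $U(v)U(w)$ and are
independent of the rest of the sample. For a sign $z$, we have
$U(w,z)=U(w)+\e z[w]V(w)$. So, given the sample, the $y_{m+1,j}$ are
independent with means $\theta_j=\e[w^j]V(w^j)/U(w^j)$. These satisfy
\[
\E|\theta_j|=\e\int|V|\le\e\Bigl(\int(F_+-1)^2\Bigr)^{1/2}
=\e\sqrt{(1+\e^2)^{|w^j|}-1}\le\e\sqrt{e^{0.02}-1}\le0.15\,\e.
\]
For any $h$, the conditional mean of $\psi(h,y_{m+1})$ is the imaginary
part of $\prod_j(\cos u+\mathrm ih_j\theta_j\sin u)$. Replacing the
factors one at a time by $\cos u$ shows that it is at most
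$u\sum_j|\theta_j|$. Hence
$\E[\psi(h_S,y_{m+1})\mid A']\le0.15\,\e\sqrt d+1/m$.

By \eqref{eq:compare}, the excess risk averaged over $f$ is at least
$\frac12\Pr[A'](0.3\,\e\sqrt d-1/m)$. As it is also non-negative, the
claim follows.
\end{proof}

\subsection{The $\varphi$-mixing Minimax Rate}

\begin{theorem}[Minimax Rate under $\varphi$-mixing]
\label{th:phi}
Let $q\ge8$ and $\tau\ge2$. Let $\cP$ be any class of stationary
processes on $\cZ$ that contains all those with $\varphi(\tau)=0$ and
whose members all satisfy $\varphi(\tau)\le1/16$. Then, for all $m$
larger than an absolute constant,
\[
\cE_m(\cP)\asymp\cT_m(\cP)\asymp
\min\Bigl\{1,\ \log q\,\sqrt{\frac{\tau}{\log m}}\Bigr\}.
\]
The counting predictor attains the upper bound, for all $q\ge2$ and
$\tau\ge1$.
\end{theorem}
\begin{proof}
If $n=0$ or $\tau>\log m$, the stated rate is bounded below by a constant
and the upper bound is trivial. Otherwise $n\ge\log m/(60\log q)$, and
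the upper bound follows from \eqref{eq:split} and Lemmas~\ref{lem:sym},
\ref{lem:phi-memory} and \ref{lem:phi-est}.

For the lower bound, let $\ell=3\log m$ and choose
\[
d=\min\Bigl\{\Bigl\lfloor\frac{\log_2q-1}2\Bigr\rfloor,
\lfloor\sqrt\ell\rfloor\Bigr\},\quad
g=\min\{\tau-1,\lfloor\ell/d^2\rfloor\},\quad
L=\lceil\ell/d\rceil,\quad K=2^d.
\]
The construction uses $(2^d+2)2^d\le q$ letters and lies in $\cP$ by
Lemma~\ref{lem:finite}. We have $gd\le L$ and $K^L\ge2^\ell\ge m^2$, and
$m\ge3L$ for large $m$. If either minimum is attained by its second
argument, then $gd^2\ge\ell/4$. Otherwise $gd^2\gtrsim\tau\log^2q$. Hence
\[
\frac{gd}L\ge\frac{gd^2}{2\ell}
\gtrsim\min\Bigl\{1,\frac{\tau\log^2q}{\log m}\Bigr\}.
\]
Since $gd/L\ge1/(2\ell)$, the term $1/m$ in Lemma~\ref{lem:phi-lower} is
negligible for large $m$.
\end{proof}

For small $\e$, the sample size beyond which excess risk $\e$ can be
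guaranteed is therefore $\exp(\Theta(\tau\log^2q/\e^2))$. The theorem
also settles every class of the form $\varphi(k)\le\bar\varphi(k)$ with
$\bar\varphi(1)=1$ and $\bar\varphi(k)\to0$. Such a class contains the
processes with $\varphi(2)=0$ and satisfies $\varphi(\tau)\le1/16$ for
some $\tau$. Its rate in $m$ is $(\log m)^{-1/2}$, however fast or slow
the decay.

\subsection{Applications}

The theorem identifies what can replace a generalization bound when the
test point is the next observation.

\begin{corollary}
The following hold for all $m$ larger than an absolute constant.
\begin{enumerate}
\item[a.] If $\varphi(\tau)\le1/16$, then for every learning problem and
every algorithm,
\[
\E\Bigl|R(h_S\mid S)-\sum_z\h p(z)c(h_S,z)\Bigr|
\lesssim\log q\,\sqrt{\tau/\log m}.
\]
\item[b.] Let $\tau\ge2$ and $\cZ=X\times\{\pm1\}$ with $|X|=4$. Every
estimator of the conditional zero-one risk of the constant classifier
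$+1$ has expected error $\gtrsim\min\{1,\sqrt{\tau/\log m}\}$ on some
process with $\varphi(\tau)=0$.
\item[c.] Let $X$ be countably infinite. Every algorithm that chooses
between the two constant classifiers has excess risk $\gtrsim1$ on some
process on $X\times\{\pm1\}$ with $\varphi(2)=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part a follows from \eqref{eq:plug} and Theorem~\ref{th:phi}. For $d=1$,
the excess risk in Lemma~\ref{lem:phi-lower} is $\sin1$ times the excess
zero-one risk. For part b, take $d=1$, $K=2$, $L=\lceil3\log m\rceil$ and
$g=\min\{\tau-1,L\}$. Comparing an estimate of $R(+1\mid S)$ with $1/2$
gives an algorithm whose excess risk is at most twice the expected error
of the estimate. For part c, take $g=d=L=1$ and $K=m^2$.
\end{proof}

Part b applies to a perfectly stable algorithm and to every estimator,
including training error and cross-validation. Part c shows that the
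restriction to finite alphabets cannot be removed.

\section{$\beta$-Mixing Rates}
\label{sec:beta}

Under $\beta$-mixing, Lemma~\ref{lem:restart} is useful only on average
over the past, so a restart after a failure may fail again. The decay of
the coefficients then enters the rate.

In this section we also treat least squares regression. Define
$\cE_m^{\rm sq}$ as $\cE_m$, but with the supremum taken over the
problems $H=[-1,1]$, $c(h,z)=(h-y(z))^2$, where $y\colon\cZ\to[-1,1]$.
The excess risk is then $\E(h_S-\E[y(Z_{m+1})\mid S])^2$. For the mean of
$y$ under $\h p$, it is at most $4\E\norm{\h p-p_{m+1}^{(m)}}^2$. For
$\nu\in\{1,2\}$, let
\[
\Psi_\nu(\beta,m)=(\log m)^{-\nu/2}
\Bigl(1+\sum_{1\le k\le\log m}k^{\nu/2-1}\beta(k)\Bigr).
\]

\subsection{Upper Bound}

\begin{lemma}
\label{lem:beta-upper}
For every stationary process, $m\ge2$ and $\nu\in\{1,2\}$,
\[
\E\norm{\h p-p_{m+1}^{(m)}}^\nu\lesssim(\log q)^\nu\,\Psi_\nu(\beta,m).
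\]
\end{lemma}
\begin{proof}
The claim is trivial if $n=0$. Assume $n\ge1$, so that $m\ge2^{30}$ and
$\log m/(60\log q)\le n\le\log m$.

We start with the approximation term. Let $\rho_t$ be the law of the next
letter given $Z_1^{t-1}$ under the mixture $\sum_{k\ge1}2^{-k}Q_k$, and
let $\Gamma=\sum_{t=1}^n\norm{p_t-\rho_t}^2\le n$. By
Lemma~\ref{lem:hell}, for every $k$,
\[
\Gamma\le\log\Lambda^k_{0,n}+k\log2+2\log M,\qquad\text{with }\E[M]\le1.
\]
Lemma~\ref{lem:restart} and Markov's inequality give
$\Pr[\Gamma>4k\log q]\le2\beta(k)+2^{-k}$. Since
$(k+1)^{\nu/2}-k^{\nu/2}\le k^{\nu/2-1}$, it follows that
\[
\E\Bigl(\frac{\Gamma}{4\log q}\Bigr)^{\nu/2}
\le2\Bigl(1+\sum_{k=1}^nk^{\nu/2-1}\beta(k)\Bigr).
\]
By Lemma~\ref{lem:sym}, averaged over $t$, and concavity,
\[
\E[D_n^\nu]\le2^\nu\E(\Gamma/n)^{\nu/2}
\lesssim(\log q)^\nu\,\Psi_\nu(\beta,m).
\]

For the estimation term, let $b=\lceil\sqrt m\rceil$ and let $\mu_t$ be
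the law of $Z_t^{t+n}$ given $\cF_{t-b}$. Its expected distance from the
stationary law is at most $\beta(b)$. Let $\xi_t$ be the point mass at
$Z_t^{t+n}$ minus $\mu_t$, viewed as a vector with $q^{n+1}$ coordinates.
Its squared Euclidean norm has mean at most one, and
$\E\langle\xi_s,\xi_t\rangle=0$ when $|s-t|\ge n+b$. By \eqref{eq:Delta}
and the Cauchy--Schwarz inequality,
\[
\E[\Delta]\le2\beta(b)+\sqrt{2q^{n+1}(n+b)/m'}\lesssim\beta(b)+m^{-1/5}.
\]
The function $e(\cdot)\in[0,1]$ is determined by $Z_1^{m'+n}$, and
$Z_{m-n+1}^m$ starts at least $b$ steps later. Hence
$\E[e_m^\nu]\le\E[e_m]\le\E[\Delta]+\beta(b)$. Finally,
$\beta(b)\le\beta(\lfloor\log m\rfloor)\lesssim\Psi_\nu(\beta,m)$ by
monotonicity. The claim follows from \eqref{eq:split} and
Lemma~\ref{lem:sym}.
\end{proof}

\subsection{Lower Bound}

Let $\bar\beta$ be a non-increasing sequence such that, for some
$\gamma\in(0,1]$,
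\begin{equation}
\label{eq:profile}
\gamma\,(0.9)^k\le\bar\beta(k)\le1\qquad\text{for all }k\ge1.
\end{equation}
This covers every decay slower than exponential. We give each segment a
random level $B$, so that it offers an advantage $\sqrt{B/L}$ per letter
and its dependence is erased by a gap of length $O(B)$. The erasure is
done by a random convolutional code, in the manner of \citet{elias}.

Let $L$ be the smallest even integer with $L\ge3\log m$. The process is
$Z_t=(x_t,y_t)\in\{\ma,0,1\}\times\{\pm1\}$. The $x_t$ are i.i.d., the
marker $\ma$ has probability $1/(2L)$, and $0$ and $1$ are equally
likely. Each segment receives an independent, unobserved level
$B\in\{0,\ldots,L\}$ with
\[
\Pr[B\ge j]=\tfrac\gamma4\,\bar\beta(4j)\quad(1\le j\le L),
\qquad\text{and we set }\e=\sqrt{B/L}.
\]
Given $x$ and the levels, the segments are generated independently.
Number the positions of a segment $0,1,2,\ldots$ from its marker. Given
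the earlier signs, $y_t$ is fair unless $L<t\le2L$, in which case it has
mean $\e\,\zeta_t$, where
\[
\zeta_t=f(x_1^L,t)\prod_{i=1}^{t-1}y_i^{\,x_{t-i}}.
\]
As before, $f$ is a fixed table of signs, we call $x_1^L$ the key, and
the process is stationary.

\begin{lemma}
\label{lem:beta-mix}
For every table $f$ and every $k\ge1$, this process has
$\beta(k)\le\bar\beta(k)$.
\end{lemma}
\begin{proof}
Modify the process by drawing fair signs at all positive times before the
first marker at a positive time. This leaves the law of $Z_{-\infty}^0$
unchanged and makes it independent of $Z_k^\infty$. So
$\beta(k)\le2\eta$, where $\eta$ is the distance between the two laws of
$(Z_{-\infty}^0,Z_k^\infty)$.

Condition on $x$, on $y_{-\infty}^0$ and on the level of the segment
containing time $0$. Let $G$ be the conditional density, in the original
process, of the signs of this segment at times $\ge k$. Then
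$\eta\le\frac12\E\int|G-1|$. We may assume that the segment reaches time
$k$, since otherwise $G=1$. Call its positions at times $1,\ldots,k-1$
the gap.

Let $I$ be the set of its positions in $(L,2L]$ that occur at positive
times. The signs of the segment at positive times have density
\[
\prod_{t\in I}(1+\e\,y_t\zeta_t)=\sum_{T\subseteq I}\e^{|T|}\chi_T,
\qquad\chi_T=\prod_{t\in T}y_t\zeta_t.
\]
Each $\chi_T$ is, up to sign, a monomial in these signs. For
$T\ne\emptyset$ it contains $y_{\max T}$. Applied to symmetric
differences, this shows that distinct sets give distinct monomials.
Averaging over the gap removes the monomials that contain a sign of the
gap. By Parseval's identity,
\[
\int(G-1)^2=\sum_{T\ne\emptyset}\e^{2|T|}\,
1\{\chi_T\text{ contains no sign of the gap}\}.
\]
This expression depends only on $x$ and $\e$.

Let $t^*=\max T$. If $t^*$ is in the gap, the indicator is zero.
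Otherwise, for each position $i$ of the gap, the exponent of $y_i$ in
$\chi_T$ is $x_{t^*-i}$ plus a function of bits with smaller index. Given
the marker positions, these $k-1$ exponents are therefore all even with
probability $2^{-(k-1)}$. So the mean of $\int(G-1)^2$ given $B$ is at
most $2^{-(k-1)}(e^B-1)$. We use this bound when $1\le B\le k/4$, and the
bound $\int|G-1|\le2$ when $B>k/4$:
\[
\beta(k)\le2\Pr[B>k/4]+2^{-(k-1)/2}e^{k/8}\Pr[B\ge1]
\le\tfrac12\bar\beta(k)+\tfrac{\sqrt2}4\,\gamma\,(0.9)^k
\le\bar\beta(k).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:beta-lower}
Let $m\ge m_0(\gamma)$. Every algorithm predicting $y_{m+1}$ has, for
some table $f$, excess risk $\gtrsim\Psi_1(\bar\beta,m)$ under the
zero-one cost. The same holds with $\Psi_2(\bar\beta,m)$ under the
squared cost. The constants depend only on $\gamma$.
\end{lemma}
\begin{proof}
Draw the entries of $f$ as independent fair signs. Let $A$ be the event
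that the last marker in the sample is at time $m+1-t$ for some
$t\in(3L/2,2L]$. Then $\Pr[A]\ge1/16$, and $A$ is independent of the
parameter $\e$ of the current segment. On $A$, the sign $\zeta_t$ is
determined by $S$ and $f$, and
\[
\E[y_{m+1}\mid S,f,\e]=\lambda\,\e\,\zeta_t,\qquad\lambda=1-\tfrac1{2L}.
\]
Given $A$, with probability at least $1-m2^{-L}\ge1-1/m$, the current key
differs from the keys of all earlier segments meeting the sample. In that
case the law of the sample does not involve the entry $f(x_1^L,t)$. Hence
$\E[h_Sy_{m+1}\mid A]\le1/m$ for every algorithm with values in $[-1,1]$.

By the monotonicity of $\bar\beta$ and the bound
$\bar\beta(4)\ge\gamma(0.9)^4$,
\begin{equation}
\label{eq:moment}
\E[\e^\nu]\ge\frac{\gamma}{8L^{\nu/2}}
\sum_{j=1}^Lj^{\nu/2-1}\bar\beta(4j)\gtrsim\Psi_\nu(\bar\beta,m).
\end{equation}
For the zero-one cost, take $h^*=\zeta_t$ in \eqref{eq:compare}. The
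average excess risk is at least $\frac12\Pr[A](\lambda\E[\e]-1/m)$, which
proves the first claim.

For the squared cost, take $h^*=\lambda\h\e\,\zeta_t$, where
$\h\e\in[-1,1]$ is determined by $S$ and $f$. Then \eqref{eq:compare},
averaged over $f$, is at least
\[
\Pr[A]\Bigl(\lambda^2\bigl(\E[\e^2]-\E[(\h\e-\e)^2\mid A]\bigr)
-2/m\Bigr).
\]
The constant $\h\e=\E[\e]$ makes the inner difference equal to
$(\E[\e])^2\gtrsim1/L$. Alternatively, let $\h\e$ be the average of the
observed signs $y_i\zeta_i$ for $L<i\le3L/2$. Given $\e$, they are
independent with mean $\e$, so the difference is at least $\E[\e^2]-2/L$.
The better of these two choices gives a difference $\gtrsim\E[\e^2]$, and
\eqref{eq:moment} completes the proof.
\end{proof}

\subsection{The $\beta$-mixing Minimax Rate}

\begin{theorem}[Minimax Rates under $\beta$-mixing]
\label{th:beta}
Let $q\ge6$, let $\bar\beta$ be non-increasing and satisfy
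\eqref{eq:profile}, and let $\cP$ be the class of stationary processes on
$\cZ$ with $\beta(k)\le\bar\beta(k)$ for all $k$. Then, for
$m\ge m_0(\gamma)$,
\begin{gather*}
\cE_m(\cP)\asymp\cT_m(\cP)\asymp
\frac1{\sqrt{\log m}}
\Bigl(1+\sum_{k\le\log m}\frac{\bar\beta(k)}{\sqrt k}\Bigr),\\
\cE_m^{\rm sq}(\cP)\asymp
\frac1{\log m}\Bigl(1+\sum_{k\le\log m}\bar\beta(k)\Bigr),
\end{gather*}
with constants depending only on $q$ and $\gamma$. The counting predictor
attains both rates.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:beta-upper} gives the upper bounds, and
Lemmas~\ref{lem:beta-mix} and \ref{lem:beta-lower} give the lower bounds.
\end{proof}

Evaluating the sums gives the rates under algebraic mixing.

\begin{corollary}
Let $q\ge6$ and $\bar\beta(k)=\min\{1,\beta_0k^{-r}\}$ with
$\beta_0,r>0$. For large $m$, up to constants depending on $q$, $\beta_0$
and $r$,
\[
\cE_m\asymp
\begin{cases}
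(\log m)^{-1/2}&r>1/2,\\
(\log m)^{-1/2}\log\log m&r=1/2,\\
(\log m)^{-r}&r<1/2,
\end{cases}
\qquad
\cE_m^{\rm sq}\asymp
\begin{cases}
(\log m)^{-1}&r>1,\\
(\log m)^{-1}\log\log m&r=1,\\
(\log m)^{-r}&r<1.
\end{cases}
\]
\end{corollary}

Comparison with Theorem~\ref{th:phi} shows that algebraic $\beta$-mixing
gives the same rate $\cE_m$ as algebraic $\varphi$-mixing exactly when
$r>1/2$.

\section{$\alpha$-Mixing Processes}
\label{sec:alpha}

By Lemma~\ref{lem:beta-upper}, any prescribed decay of $\beta(k)$ to zero
yields a uniform rate. This fails for $\alpha$-mixing, which supports the
view of \citet{vidyasagar} that $\beta$-mixing is the appropriate notion
for learning.

\begin{theorem}
\label{th:alpha}
Let $q\ge8$, and let $\cP$ be the class of stationary processes on $\cZ$
with $\alpha(k)\le2^{-k/4}$ for all $k$. Then $\cE_m(\cP)\ge1/2$ for
every $m\ge1$.
\end{theorem}
\begin{proof}
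Let $x_t\in\{0,1\}$ and $w_t\in\{\pm1\}$ be independent and uniform. For
a sign $\sigma$, let $Z_t=(x_t,w_t,y_t)$ with
\[
y_t=\sigma\,w_{t-m}\,(-1)^{P_t},\qquad
P_t=\sum_{\substack{t-m<i<j<t\\ i+j=2t-m}}x_ix_j.
\]
The signs $w_{1-m},\ldots,w_0$ are unobserved, so the sample is uniformly
distributed for both values of $\sigma$. The label $y_{m+1}$ is $\sigma$
times a function of the sample. Under the zero-one cost, the minimal
conditional risk is therefore zero, while every algorithm errs with
probability at least $1/2$ for one value of $\sigma$.

It remains to bound $\alpha(k)$. Let $F$ and $G$ be centered
square-integrable functions of $Z_{-\infty}^0$ and $Z_k^\infty$. Expand
$F=\sum_TF_T\prod_{t\in T}w_t$ over finite sets $T$ of non-positive
times, with $F_T$ a function of $x_{-\infty}^0$. The sequence
$Z_k^\infty$ is determined by $(x,w)_k^\infty$ and by
$y_k,\ldots,y_{k+m-1}$, which are independent fair signs, independent of
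$(x,w)_k^\infty$. Expand $G$ in these signs, and let $G_T$ be the
conditional mean given $x_k^\infty$ of the coefficient of
$\prod_{t\in T}y_t$. Then $\sum_T\E[F_T^2]=\E[F^2]$ and
$\sum_T\E[G_T^2]\le\E[G^2]$. Averaging over $w$ gives
\[
\E[FG]=\sum_{\emptyset\ne T\subseteq[k,m]}\sigma^{|T|}
\E\Bigl[F_{T-m}\,G_T\,(-1)^{\sum_{t\in T}P_t}\Bigr],
\]
where the term $T=\emptyset$ vanishes by independence and centering.

Fix $T$ and let $z=\lfloor k/2\rfloor$. Let $N$ be the matrix over
$\mathbb F_2$ of the coefficients of $x_ix_j$, for $i\le z<j$, in
$\sum_{t\in T}P_t$. The other monomials involve only one side of $z$ and
can be absorbed into $F_{T-m}$ or $G_T$. After a linear change of
variables on each side, the bilinear form is an inner product of length
$\operatorname{rank}N$. By Parseval's identity, the term indexed by $T$
is then at most
\[
2^{-\operatorname{rank}N/2}\sqrt{\E[F_{T-m}^2]\E[G_T^2]}
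\]
in absolute value. This is Lindsey's lemma \citep[see][]{chor}.

Let $t^*=\max T$ and $s=2t^*-m$. The entries of $N$ with $i+j>s$ vanish,
so its rank is at least the number of ones with $i+j=s$. Since
$k\le t^*\le m$, this number is
\[
\min\{z-(t^*-m),\ t^*-z-1\}\ge k/2-1.
\]
The Cauchy--Schwarz inequality gives
$|\E[FG]|\le2^{1/2-k/4}\sqrt{\E[F^2]\E[G^2]}$. Centered indicators have
variance at most $1/4$, so $\alpha(k)\le2^{-k/4}$.
\end{proof}

\section{Conclusion}

We determined the minimax rates for learning from a stationary mixing
process when the test point is the next observation. Under
$\varphi$-mixing, the rate depends only on the alphabet size and one
mixing time. Under $\beta$-mixing, it depends on the first $\log m$
coefficients through an explicit sum. Under $\alpha$-mixing, or on an
infinite alphabet, there is no uniform rate. Where a rate exists,
counting short contexts attains it.

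These rates are at best logarithmic, even for finitely dependent
processes. Polynomial guarantees for the conditional risk thus require
assumptions of a different kind, such as a model or a restricted
benchmark. We have not settled the lower bounds for the smallest
alphabets, the exact dependence on $q$ under $\beta$-mixing, or the rate
for the squared cost under slow $\varphi$-mixing.

\end{document}
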